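# A Short Proof of Asymptotic Tightness for the Refined Deterministic Linear Program in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kunnumkal and Topaloglu (2008) showed that their refined deterministic linear program bounds the optimal expected revenue in network revenue management with customer choice. They also showed that the relative gap vanishes when the capacities and the horizon grow in proportion. We give a short, self-contained proof in the same model, with independent customers and arbitrary choice probabilities that do not change over time. The upper bound is the expectation of the capacity constraint, and tightness follows from one second moment computation. The proof uses no duality, tail inequality or earlier limit theorem. For positive capacities, it also bounds the relative gap by $2(\sum_i \bar a/c_i)^{1/2}$ for every horizon, where $c_i$ is the capacity of leg $i$ and $\bar a$ is the most that one sale consumes on a leg.

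**Keywords:** revenue management; linear program; customer choice; asymptotic tightness

## 1. INTRODUCTION

An airline whose customers choose among itineraries must decide which ones to display as its seats are sold. The dynamic program for this decision is usually too large to solve, so policies are built from linear programs and measured against them. A linear program is a good yardstick if no policy earns more than its optimal value and, in large systems, some policy earns nearly as much.

Kunnumkal and Topaloglu [10] proved both properties for a linear program whose bid prices vary over time. For the upper bound, they relax the dynamic program with Lagrange multipliers, analyze the relaxation by two inductions, express the best multipliers through a linear program and take its dual. For tightness, they use another duality argument to compare their program with the earlier one of Gallego et al. [5], and then cite the limit theorem of [5]. The probabilistic part of the proof is contained in that citation.

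This article proves both properties directly. We average an optimal solution over time and sample offer sets from the average until some leg runs low. If this happens early, then that leg has sold more than its mean, by an amount that grows with the lost part of the horizon. Squaring this relation bounds the expected loss in terms of the variance of sales.

The ingredients have precedents. Taking expectations of the constraints to obtain an upper bound is standard; see Ma [14] and Li, Wang and Zhang [11, Section 2.2]. Static policies with square root losses appear in Gallego and van Ryzin [6], and Liu and van Ryzin [13] study asymptotic optimality under customer choice. Sampling from a fixed distribution until a resource runs out appears in Badanidiyuru et al. [1]. Balseiro et al. [2] charge the lost periods to the depleted resource on each sample path, within an analysis of dual mirror descent. Our moment computations are versions of Wald's identities [15], and squaring a balance relation to bound its mean is familiar from Kingman [8]. Kunnumkal and Talluri [9] bound how much affine approximations can improve on the program of [5]. We claim none of these ideas. Our contribution is to combine the sample path relation with a second moment so that the other steps of the earlier proofs become unnecessary.

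For the model of [10], we obtain the following. (1) We prove the upper bound of [10] and both of its limit statements, Proposition 4 and Corollary 5, with no further assumption on the choice probabilities. (2) For positive capacities, the same proof gives an explicit error bound, which also applies to the program of [5]. (3) We show by example that the resulting rate of convergence is the best possible, and that the usual argument of refunding excess sales fails in this generality.

Section 2 describes the model. Section 3 states the linear programs and proves the upper bound, and Section 4 proves tightness. Section 5 compares the proof with earlier ones. Appendix A covers legs with no initial capacity.

## 2. PROBLEM FORMULATION

We use the model and notation of [10]. There is a finite set $\mathcal L$ of legs, a finite nonempty set $\mathcal J$ of itineraries and a horizon $\mathcal T=\{1,\ldots,\tau\}$. Leg $i$ starts with capacity $c_i$, which we take to be positive until Appendix A. A sale of itinerary $j$ earns $r_j\ge0$ and uses $a_{ij}\ge0$ units on leg $i$. We write $\bar a=\max_{i,j}a_{ij}$.

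When the set $\mathcal S\subset\mathcal J$ is offered in a period, at most one sale occurs. Whatever the past, itinerary $j$ is sold with probability $P_j(\mathcal S)$, which includes the probability of an arrival. These probabilities are arbitrary, except that they vanish for $j\notin\mathcal S$ and add up to at most one. The expected revenue and the expected consumption on leg $i$ are

$$R(\mathcal S)=\sum_{j\in\mathcal S}P_j(\mathcal S)\,r_j,\qquad Q_i(\mathcal S)=\sum_{j\in\mathcal S}P_j(\mathcal S)\,a_{ij}\le\bar a.$$

For a probability distribution $y$ on the subsets of $\mathcal J$, we write $R(y)=\sum_{\mathcal S}R(\mathcal S)\,y(\mathcal S)$ and $Q_i(y)=\sum_{\mathcal S}Q_i(\mathcal S)\,y(\mathcal S)$.

With remaining capacities $x$, the sets that may be offered are $\mathcal O(x)=\{\mathcal S\subset\mathcal J: a_{ij}\le x_i\ \ \forall\, i\in\mathcal L,\ j\in\mathcal S\}$. Letting $a_j=(a_{ij}:i\in\mathcal L)$ and $V_{\tau+1}=0$, the value functions satisfy

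$$V_t(x)=\max_{\mathcal S\in\mathcal O(x)}\Big\{\sum_{j\in\mathcal S}P_j(\mathcal S)\big[r_j+V_{t+1}(x-a_j)-V_{t+1}(x)\big]\Big\}+V_{t+1}(x).\tag{1}$$

Thus $V_1(c)$ is the largest expected revenue of any policy. This includes randomized policies, since an average over sets cannot exceed the maximum in (1).

Under a given policy, let $\mathcal S_t$ be the set offered in period $t$ and let $A_{it}\in[0,\bar a]$ be the capacity sold on leg $i$ in that period. On every sample path and for all $i$, $j$ and $t$, feasibility gives

$$\sum_{s<t}A_{is}+\mathbf 1(j\in\mathcal S_t)\,a_{ij}\le c_i\qquad\text{and}\qquad\sum_{s\in\mathcal T}A_{is}\le c_i.\tag{2}$$

## 3. DETERMINISTIC LINEAR PROGRAMS

The refined linear program, which is problem (18)–(21) in [10], chooses probability distributions $y_1,\ldots,y_\tau$ on the subsets of $\mathcal J$ to solve

$$\zeta_{LP}=\max\ \sum_{t\in\mathcal T}R(y_t)\tag{3}$$

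$$\text{subject to}\quad\sum_{s<t}Q_i(y_s)+\sum_{\mathcal S\subset\mathcal J}\mathbf 1(j\in\mathcal S)\,a_{ij}\,y_t(\mathcal S)\le c_i\qquad\forall\, i\in\mathcal L,\ j\in\mathcal J,\ t\in\mathcal T.\tag{4}$$

The program of [5], whose optimal value we denote by $Z_{LP}$, replaces (4) with

$$\sum_{t\in\mathcal T}Q_i(y_t)\le c_i\qquad\forall\, i\in\mathcal L.\tag{5}$$

Offering only the empty set is feasible in both programs. Our analysis of $\zeta_{LP}$ does not rely on $Z_{LP}$, but the same proofs cover both, so we treat them together. We begin with the upper bound.

PROPOSITION 1: We have $V_1(c)\le\zeta_{LP}$ and $V_1(c)\le Z_{LP}$.

PROOF: Let $y_t$ be the distribution of $\mathcal S_t$ under an optimal policy. Conditioning on $\mathcal S_t$ shows that the expected revenue in period $t$ is $R(y_t)$ and that $\mathbb E A_{it}=Q_i(y_t)$. Hence $y_1,\ldots,y_\tau$ have objective value $V_1(c)$, and the expectations of the inequalities in (2) are exactly (4) and (5). □

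## 4. TIGHTNESS OF THE DETERMINISTIC LINEAR PROGRAMS

The next proposition reverses these bounds up to the relative error

$$\delta=2\Big(\sum_{i\in\mathcal L}\bar a/c_i\Big)^{1/2}.$$

PROPOSITION 2: We have $V_1(c)\ge(1-\delta)\,\zeta_{LP}$ and $V_1(c)\ge(1-\delta)\,Z_{LP}$.

PROOF: Let $y_1,\ldots,y_\tau$ be optimal for either program, with value $W\ge0$. Put $\bar y=\frac1\tau\sum_t y_t$, so that $R(\bar y)=W/\tau$, and put $q_i=Q_i(\bar y)$. Either (4) at $t=\tau$ or (5) gives $\sum_{t<\tau}Q_i(y_t)\le c_i$. The last period adds at most $\bar a$, so

$$\tau q_i\le c_i+\bar a.\tag{6}$$

Call a period *open* if every leg has at least $\bar a$ units left at its start. Consider the policy that offers an independent draw from $\bar y$ in each open period and the empty set otherwise. This policy is feasible, since every set may be offered in an open period. Let $I_t$ be the indicator that period $t$ is open, and let $U=1-\frac1\tau\sum_t I_t$ be the fraction of periods that are lost.

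The history before period $t$ determines $I_t$. Given this history, the revenue in period $t$ has mean $I_tW/\tau$ and $A_{it}$ has mean $I_tq_i$. Hence $V_1(c)\ge(1-\mathbb EU)\,W$, and it remains to show that $\mathbb EU\le\delta$.

Let $M_i=\sum_t(A_{it}-I_tq_i)$. Each term has mean zero given the past, so the terms are uncorrelated and $\mathbb EM_i=0$. Since a variance is at most a second moment, (2) gives

$$\mathbb EM_i^2=\sum_t\mathbb E(A_{it}-I_tq_i)^2\le\sum_t\mathbb EA_{it}^2\le\bar a\,\mathbb E\sum_tA_{it}\le\bar a\,c_i.\tag{7}$$

If $U>0$, then some leg $i$ has sold more than $c_i-\bar a$ units. For that leg, (6) gives

$$M_i=\sum_tA_{it}-(1-U)\,\tau q_i\ \ge\ c_i-\bar a-(1-U)(c_i+\bar a)=U\,(c_i+\bar a)-2\bar a.$$

Therefore, on every sample path, including those with $U=0$,

$$U^2\le\sum_{i\in\mathcal L}\Big(\frac{M_i+2\bar a}{c_i+\bar a}\Big)^2.\tag{8}$$

Taking expectations and using $\mathbb EM_i=0$ and (7), we obtain

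$$(\mathbb EU)^2\le\mathbb EU^2\le\sum_{i\in\mathcal L}\frac{\bar a\,c_i+4\bar a^2}{(c_i+\bar a)^2}\le\sum_{i\in\mathcal L}\frac{4\bar a}{c_i+\bar a}\le\delta^2.\qquad\square$$

For a positive integer $\theta$, let $V^\theta$, $\zeta^\theta_{LP}$ and $Z^\theta_{LP}$ be the values of the dynamic program and the two linear programs with horizon $\theta\tau$ and capacities $\theta c$. If $R(\mathcal S)=0$ for every $\mathcal S$, then all three are zero and their ratios are undefined. In every other case, the following corollary gives Corollary 5 and Proposition 4 of [10].

COROLLARY 3: If $R(\mathcal S)>0$ for some $\mathcal S$, then

$$\lim_{\theta\to\infty}\zeta^\theta_{LP}/V^\theta=1\qquad\text{and}\qquad\lim_{\theta\to\infty}\zeta^\theta_{LP}/Z^\theta_{LP}=1.$$

PROOF: Putting a sufficiently small weight on $\mathcal S$ in the first period and all other weight on the empty set is feasible in both programs, so their values are positive. Scaling replaces $\delta$ with $\delta/\sqrt\theta$. By Propositions 1 and 2, both $V^\theta/\zeta^\theta_{LP}$ and $V^\theta/Z^\theta_{LP}$ lie in $[1-\delta/\sqrt\theta,\,1]$. □

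The duality argument in [10] also bounds $\zeta^\theta_{LP}-Z^\theta_{LP}$ from above by a constant independent of $\theta$. Such a bound is available directly. Switching the last period to the empty set turns a solution of (4) into a solution of (5), so $\zeta^\theta_{LP}\le Z^\theta_{LP}+\max_{\mathcal S}R(\mathcal S)$.

## 5. COMPARISON WITH EARLIER PROOFS

As a proof of the upper bound, Proposition 1 replaces Propositions 1–3 of [10] and the dualization that follows them. Proposition 2 replaces the second duality argument together with the cited limit theorem. We know of three other standard ways to prove a limit theorem of this kind.

The first creates slack by offering nothing with probability $\epsilon$; see, for example, Li, Rusmevichientong and Topaloglu [12]. One then bounds the probability of a shortage on each leg by a tail inequality, takes a union bound and tunes $\epsilon$. This method can be adapted to the present model. It gives a relative error of order $\theta^{-1/3}$ with Chebyshev's inequality, or $(\log\theta/\theta)^{1/2}$ with an exponential inequality. Inequality (8) replaces the slack, the tail bound, the union bound and the tuning, and it gives order $\theta^{-1/2}$.

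The second estimates the mean of a stopping time by bounding its distribution function in each period and summing over the periods. It is used to obtain finer results for policies that re-solve the linear program, as in Jasin and Kumar [7] and Chen et al. [4]. Inequality (8) involves only total sales at the end of the horizon, so these estimates are not needed.

The third lets sales exceed the capacities and refunds the excess; see [6] and Bumpensanti and Wang [3, Appendix A.2]. With unit consumptions, it bounds the loss by the highest fare times the expected total excess. This argument is also short. However, it requires that a sold-out itinerary not reduce the sales of the others, which the model of [10] does not assume. The next example shows that the refund bound can fail.

Take $\tau\ge2$, two legs with capacities $c=(1,\tau)$ and two itineraries with unit fares. Itinerary $j$ uses one unit on leg $j$ only. Let $P_1(\{1,2\})=1/\tau$ and $P_2(\{1,2\})=1-1/\tau$, and let all other purchase probabilities be zero. Always offering $\{1,2\}$ satisfies (5), so $Z^\theta_{LP}=\theta\tau$. Under this offer, demand on leg 2 never exceeds its capacity, and demand $D$ on leg 1 is binomial with parameters $\theta\tau$ and $1/\tau$.

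The expected revenue of any policy is $\tau$ times its expected sales of itinerary 1. These sales are largest when both itineraries are offered for as long as possible. Since $\mathbb ED=\theta$, we get

$$V^\theta=\tau\,\mathbb E\min\{D,\theta\}=Z^\theta_{LP}-\tau\,\mathbb E(D-\theta)^+.$$

Even the optimal policy therefore loses $\tau$ times what the refund bound allows.

The same example shows that our rate cannot be improved. Offering $\{1,2\}$ in the first $(\theta-1)\tau$ periods and nothing afterward satisfies (4), so $(\theta-1)\tau\le\zeta^\theta_{LP}\le\theta\tau$. We also have $\mathbb E(D-\theta)^+\ge\sqrt\theta\;\mathbb P\{D\ge\theta+\sqrt\theta\}$, and this probability has a positive limit by the central limit theorem. Thus $1-V^\theta/\zeta^\theta_{LP}$ is of exact order $\theta^{-1/2}$. Gaps of this order are well known for $Z_{LP}$; see [11, Section 4.1].

## 6. CONCLUSIONS

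The refined linear program is an upper bound because its constraints are expectations of constraints that every policy obeys. It is asymptotically tight because selling out early requires a large deviation of sales from their mean. The Lagrangian construction of [10] explains where the bid prices come from, but neither property depends on it.

Our averaging step uses choice probabilities that are constant over time, which is the setting in which the limit statements of [10] are formulated. The proof of Proposition 1 also applies when these probabilities vary over time. We make no such claim for Proposition 2.

## APPENDIX A

### Legs with No Initial Capacity

Suppose that some capacities are zero. Proposition 1 holds with the same proof. For the limits, form a reduced problem by deleting the legs with zero capacity and every itinerary that uses one of them.

A set containing a deleted itinerary can never be offered, and (4) forces its weight to be zero. On the remaining sets, the constraints for deleted legs are vacuous. The constraints for deleted itineraries follow from those for any remaining itinerary. Hence the reduction changes neither $V^\theta$ nor $\zeta^\theta_{LP}$. If no remaining set has positive expected revenue, then both values are zero. If no leg remains, then both equal $\theta\tau$ times the largest expected revenue of a remaining set. Otherwise Corollary 3 applies to the reduced problem. Thus $\zeta^\theta_{LP}/V^\theta\to1$ unless both values are identically zero.

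Finally, let $Z'_{LP}$ be the value of the program of [5] for the reduced problem. Its solutions are feasible for the original problem, so $Z'_{LP}\le Z_{LP}$. Averaging over time preserves (3) and (5), so this program has an optimal solution that is constant in $t$. The feasibility of such a solution does not depend on $\theta$. Hence $Z^\theta_{LP}=\theta Z_{LP}$, and likewise for the reduced problem. In each of the three cases above, it follows that $\zeta^\theta_{LP}/\theta\to Z'_{LP}$. Whenever $Z_{LP}>0$, we conclude that

$$\lim_{\theta\to\infty}\zeta^\theta_{LP}/Z^\theta_{LP}=Z'_{LP}/Z_{LP}\le1,$$

which is Proposition 4 of [10].

## REFERENCES

[1] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, Bandits with knapsacks, J ACM 65 (2018), Article 13.

[2] S.R. Balseiro, H. Lu, and V. Mirrokni, The best of many worlds: Dual mirror descent for online allocation problems, Oper Res 71 (2023), 101–119.

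[3] P. Bumpensanti and H. Wang, A re-solving heuristic with uniformly bounded loss for network revenue management, arXiv:1802.06192, 2018.

[4] G. Chen, X. Li, and Y. Ye, An improved analysis of LP-based control for revenue management, arXiv:2101.11092, 2021.

[5] G. Gallego, G. Iyengar, R. Phillips, and A. Dubey, Managing flexible products on a network, CORC Technical Report TR-2004-01, Columbia University, 2004.

[6] G. Gallego and G. van Ryzin, A multiproduct dynamic pricing problem and its applications to network yield management, Oper Res 45 (1997), 24–41.

[7] S. Jasin and S. Kumar, A re-solving heuristic with bounded revenue loss for network revenue management with customer choice, Math Oper Res 37 (2012), 313–345.

[8] J.F.C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962), 315–324.

[9] S. Kunnumkal and K. Talluri, A note on relaxations of the choice network revenue management dynamic program, Oper Res 64 (2016), 158–166.

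[10] S. Kunnumkal and H. Topaloglu, A refined deterministic linear program for the network revenue management problem with customer choice behavior, Naval Res Logist 55 (2008), 563–580.

[11] G. Li, Z. Wang, and J. Zhang, Constant regret in network revenue management with multinomial logit choice, arXiv:2612.29836, 2026.

[12] W. Li, P. Rusmevichientong, and H. Topaloglu, Revenue management with calendar-aware and dependent demands: Asymptotically tight fluid approximations, arXiv:2409.02637, 2024.

[13] Q. Liu and G. van Ryzin, On the choice-based linear programming model for network revenue management, M&SOM 10 (2008), 288–310.

[14] W. Ma, Randomized rounding approaches to online allocation, sequencing, and matching, arXiv:2407.20419, 2024.

[15] A. Wald, Sequential analysis, Wiley, New York, 1947.
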